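# Uniqueness of Optimal Parameters in Neural Networks with Feedback Loops, at Every Regularization Strength

Claude

*Autonomous unpublished manuscript*

**Abstract**

Valdes (2024) asked when a regularized recurrent neural network (RNN) has unique optimal parameters, and proposed a contraction argument that needs strong regularization. We prove that, for the activation tanh, the strength of the regularization is irrelevant. If there are at least as many inputs as neurons, or at least as many inputs as observations, then for almost every data set the optimum is unique up to the symmetries of the model. More strongly, a critical point is determined up to symmetry by its loss. For all sizes, all designs and all linear constraints on the weights, the critical points are generically finite in number.

We also prove that the output of a minimal network determines its wiring, loops included. As a consequence, one feedback neuron with fixed weights removes every symmetry of a layered feedforward network, and every singularity of its Fisher information, except where the output is constant.

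## 1. Introduction

Networks whose state solves a fixed point equation are known as equilibrium or implicit models (Bai et al., 2019; El Ghaoui et al., 2021). Valdes (2024) treats such a network as a classical regression model. That paper aims to show that the optimal parameters are unique. It also suggests that loops, even with fixed weights, give a better behaved loss, and that p-values can be obtained from the Fisher information.

Its method is to turn the first order conditions into a contraction. This can succeed only when the loss has a single critical point, which already fails for one neuron (Section 4). Other guarantees for equilibrium models concern the convergence of training in linear, single-index or very wide networks (Kawaguchi, 2021; Dandapanthula & Ramdas, 2025; Ling et al., 2023). They do not give uniqueness of the regularized optimum.

The closest work on critical points is the following. Sontag (1996) counted them for one hidden layer and sufficiently many generic observations. Mehta et al. (2018) and Bottman et al. (2023) isolated critical points by giving each weight its own generic penalty, and the latter conjectured that an ordinary ridge penalty makes the critical points of nonlinear feedforward networks nondegenerate. Such transversality arguments need at least as many generic quantities as weights. Here the weights may far outnumber the entries of the data.

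Identifiability from the whole input-output map is known for feedforward tanh networks (Sussmann, 1992; Fefferman, 1994; Vlačić & Bölcskei, 2021), as are rank conditions (Fukumizu, 1996; Grohs & Trödler, 2026). Albertini and Sontag (1993) identify recurrent networks from trajectories, whereas here only equilibria are observed. Fixed connections were proposed as a remedy for singularities by Orhan and Pitkow (2018), and for specific symmetries by Lim et al. (2024).

We keep the activation domain of Valdes (2024), but replace Banach's theorem by the transcendence theorem of Ax (1971). Section 2 proves finiteness (Theorem 1) and the main result, uniqueness (Theorem 2). Section 3 proves identifiability (Theorem 3) and the effect of a fixed loop (Theorem 4). Section 4 shows that exceptional data exist. The lemmas are in the Appendix.

## 2. Recurrent neural networks with arbitrary regularization

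### 2.1 The activation domain

There are $n$ observations, $d$ inputs and $m$ neurons. The data are $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^n$. The vectors $b,\beta\in\mathbb R^m$ are fixed, and the parameters are $\omega=(V,W)$. The state $U\in\mathbb R^{n\times m}$ solves

$$U=XV+B+ZW,\qquad Z=\tanh U,\qquad B=1b'.\tag{1}$$

A prime denotes transposition and $\circ$ the entrywise product. Norms and inner products are Frobenius. We write $u_j,z_j$ for columns, and $D$ for the matrix with entries $1-z_{ij}^2$. If $\|W\|<1$, equation (1) has a unique solution, which is analytic in $(X,V,W)$.

### 2.2 Statistical model

Fix any $\theta_V>0$ and $\theta_W>1$. On $\|W\|\le1/\theta_W$, the loss of Valdes (2024) is

$$L=\tfrac12\|\varepsilon\|^2+\Pi,\qquad \varepsilon=Y-U\beta,\qquad \Pi=\frac{\theta_V}{2}\|V\|^2+\frac{1-\sqrt{1-\theta_W^2\|W\|^2}}{2\theta_W}.\tag{2}$$

The parameters may be restricted to an affine space $\mathcal A$ that meets the open set $\|W\|<1/\theta_W$. This covers absent, fixed and shared weights. The unrestricted network is called *complete*. A *critical point* is a point of that open set at which the derivative of $L$ along $\mathcal A$ vanishes.

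A minimizer exists because $L$ is continuous and coercive. A step of length $\delta$ from the boundary towards an interior point lowers the last term of $\Pi$ by order $\sqrt\delta$, and changes the rest of $L$ by $O(\delta)$. Every minimizer is therefore a critical point.

A *symmetry* is a signed permutation matrix $P$ with $P'b=b$ and $P'\beta=\beta$. The map $(V,W)\mapsto(VP,P'WP)$ sends $U$ to $UP$ and preserves $L$. A statement holds *generically* if it holds outside a closed set of Lebesgue measure zero.

### 2.3 First order conditions

Define the shadow price $\mu$ as the unique solution of

$$\mu=\varepsilon\beta'+\nu,\qquad \nu=D\circ(\mu W').\tag{3}$$

Differentiating (1) and (2) gives

$$dL=\langle\varepsilon,dY\rangle-\langle\mu V',dX\rangle+\langle\nabla\Pi-(X'\mu,Z'\mu),\,d\omega\rangle.\tag{4}$$

For the complete network, the first order conditions are thus

$$\theta_VV=X'\mu,\qquad W=\kappa Z'\mu,\qquad \kappa=\frac{2}{\theta_W}\sqrt{1-\theta_W^2\|W\|^2}.\tag{5}$$

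### 2.4 Finiteness and uniqueness

We study families of critical points that depend analytically on a point of an open ball $M$. Their entries lie in the field of quotients of real analytic functions on $M$. We write $\mathbb R(\cdot)$ for the subfield generated by the listed entries, and $\operatorname{td}$ for transcendence degree over $\mathbb R$.

A *derivation* of such a subfield is any $\mathbb R$-linear map of it into itself that obeys the product rule. It obeys the chain rule for algebraic functions, but need not do so for tanh. A finitely generated extension is algebraic exactly when the only derivation vanishing on the smaller field is zero.

**Theorem 1.** *For every $X$, $b$, $\beta$ and $\mathcal A$, the set of pairs $(Y,\omega)$ with $\omega$ critical has dimension at most $n$. Hence, for generic $Y$, the loss has finitely many critical points.*

Demonstration:

1) By Lemma 1 it suffices to bound the dimension of an analytic piece of this set, parametrized by some of the coordinates $(Y,\omega)$ ranging over a ball $M$. Lemma 3 gives

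$$U=U_0+\sum_{a=1}^{\ell}\xi_aE_a,\qquad t_a=e^{2\xi_a},\qquad p_a=\langle\nu,E_a\rangle,$$

where $p_1,\dots,p_s$ are linearly independent over $\mathbb Q$ and $p_a=0$ for $a>s$. Let $\mathbb F=\mathbb R(Y,\omega,\kappa,\xi,t)$. This field contains $U,Z,\mu$ and $\Pi$. Put $q_a=\langle\mu,E_a\rangle=p_a+\varepsilon'E_a\beta$.

2) Let $\partial$ be a derivation of $\mathbb F$ that vanishes on $\mathbb R(\varepsilon,p)$, and so on every $q_a$. Since $\partial\omega$ is parallel to $\mathcal A$, criticality and (1) give

$$\partial\Pi=\langle\mu,X\partial V+Z\partial W\rangle=\langle\mu,\partial U\rangle-\langle\mu W',\partial Z\rangle.$$

By Lemma 3 this reads

$$\sum_{a\le s}p_a\frac{\partial t_a}{2t_a}=\partial\Big(\sum_a q_a\xi_a-\Pi\Big).$$

By Lemma 2(b), $t_1,\dots,t_s$ are algebraic over $\mathbb R(\varepsilon,p)$.

3) Suppose that $\partial$ also vanishes on $t_{s+1},\dots,t_\ell$. Then $\partial Z=0$. Apply $\partial$ to the first order conditions and pair the result with $\partial\omega$:

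$$\nabla^2\Pi(\partial\omega,\partial\omega)=\langle\partial\mu,X\partial V+Z\partial W\rangle=\langle\partial\mu,\partial U\rangle=\sum_a\partial q_a\,\partial\xi_a=0.$$

These are real functions, and $\nabla^2\Pi$ is positive definite at every point. So $\partial\omega=0$. Then $\partial U$, $\partial\xi$, $\partial Y$ and $\partial\kappa$ vanish, and $\partial=0$.

4) It follows that $\mathbb F$ is algebraic over $\mathbb R(\varepsilon,p_1,\dots,p_s,t_{s+1},\dots,t_\ell)$, so $\operatorname{td}\mathbb F\le n+\ell$. Lemma 2(a) gives $\operatorname{td}\mathbb F\ge\dim M+\ell$. Hence $\dim M\le n$. By Lemma 1, the fibre over a generic $Y$ is finite. QED.

**Theorem 2.** *Consider the complete network with $d\ge\min(n,m)$. Fix any $\theta_W>1$, $\theta_V>0$ and $b$, and any $\beta$ without zero entries. For generic $(X,Y)$, two critical points with the same loss are related by a symmetry.*

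*In particular, the optimal parameters exist and are unique up to symmetry. If the pairs $(b_j,\beta_j)$ are distinct up to sign, there is exactly one optimum.*

Demonstration:

Suppose not. By Lemma 1 there is a ball $\Omega$ of data carrying analytic critical points $\omega,\tilde\omega$ that have equal losses and are nowhere related by a symmetry. Shrink $\Omega$ so that $V,\tilde V,\mu,\tilde\mu$ have constant ranks. Differentiating the equality of losses and using (4) and (5),

$$\varepsilon=\tilde\varepsilon,\qquad \mu\mu'X=\tilde\mu\tilde\mu'X.\tag{6}$$

1) *The ranks of $V$ and $\mu$ agree.* Call them $\rho$ and $\sigma$. By (5), $\rho\le\sigma\le\min(n,m)\le d$. We bound the dimension of the set of critical tuples $(X,Y,V,W)$ with these ranks.

The column space of $V$ contributes at most $\rho(d-\rho)$ dimensions. Once it is fixed, rotate the inputs so that $X=(X_1,X_2)$ and $V=\binom{V_1}{0}$, where $X_1$ has $\rho$ columns. Then $(V_1,W)$ is critical for the data $(X_1,Y)$, with the same $\mu$, and $X_2'\mu=0$.

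Theorem 1 holds for every design, so the tuples $(X_1,Y,V_1,W)$ contribute at most $n\rho+n$ dimensions. Each determines $\mu$ and leaves $(n-\sigma)(d-\rho)$ dimensions for $X_2$. The total is at most

$$nd+n-(\sigma-\rho)(d-\rho).$$

The projection of the set contains $\Omega$, of dimension $nd+n$. Hence $\rho=\sigma$. The same holds for $\tilde\omega$.

2) *The Gram matrices agree.* By step 1, $\mu\mu'X$ has the same column space as $\mu$. By (6), $\mu$ and $\tilde\mu$ therefore have a common column space $C$. Step 1 also says that $C\cap\ker X'=0$, that is,

$$\operatorname{col}X+C^\perp=\mathbb R^n.\tag{7}$$

The matrix $\mu\mu'-\tilde\mu\tilde\mu'$ vanishes on both summands, so it is zero. Then $\|V\|=\|\tilde V\|$ by (5). Equality of the losses now gives $\kappa=\tilde\kappa$.

3) *The design can be replaced by a free kernel.* Equations (1) and (5) give $U=B+(Q+\kappa ZZ')\mu$ with $Q=XX'/\theta_V$. For both networks, this remains true after adding to $Q$ a symmetric matrix $S$ that vanishes on $C$.

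On the vector bundle of such triples $(X,Y,S)$, consider the map to $(XX'/\theta_V+S,\,Y)$. It is a submersion at $S=0$. Indeed, a symmetric matrix $N$ orthogonal to all variations of the first component has $NX=0$ and $y'Ny=0$ for $y\in C^\perp$, so $N=0$ by (7).

Take a local analytic section of this map. Its domain contains a ball $M$ of pairs $(Q,Y)$, of dimension $n(n+1)/2+n$, on which $Q$ is positive definite. We regard all quantities as functions on $M$.

4) *Conclusion.* Replace $\mu,\tilde\mu$ by $\kappa\mu,\kappa\tilde\mu$, and put $r=\kappa\varepsilon$ and $K=Q/\kappa+ZZ'$. Then $W=Z'\mu$, and

$$U=B+K\mu,\qquad \mu-r\beta'=D\circ(GZ),\qquad G=\mu\mu'.\tag{8}$$

The second network satisfies (8) with the same $r$ and $G$, and with $\tilde K=Q/\kappa+\tilde Z\tilde Z'$. Also $U\beta=\tilde U\beta$ by (6).

Since $\kappa$ is algebraic over $\mathbb R(W)$, the coordinates $Q=\kappa(K-ZZ')$ and $Y=r/\kappa+U\beta$ are algebraic over $\mathbb R(K,r,U,Z)$, and likewise for the second network. Lemma 5 gives a symmetry $P$ with $\tilde U=UP$ and $\tilde\mu=\mu P$. At the corresponding points of $\Omega$, (5) gives $\tilde V=VP$ and $\tilde W=P'WP$, a contradiction. QED.

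## 3. Constrained RNNs and feedforward networks

For statistical inference, the regression function itself must determine the parameters. Consider a network as a function of one input $x\in\mathbb R^d$:

$$u=V'x+b+W'z,\qquad z=\tanh u,\qquad y=a'z+g'x+y_0.\tag{9}$$

The output $\beta'u$ of Section 2 is a special case. Call $W$ *admissible* if the matrix of its absolute values has spectral radius below one. Then (9) is a contraction in a weighted maximum norm, and $y$ is analytic. This class contains every $W$ with $\|W\|<1$, every feedforward network, and all sufficiently small perturbations of these.

Two neurons are *clones* if $u_k=\pm u_j$ as functions of $x$. A network is *minimal* if it has no constant neurons and no clones, and every neuron has a directed path of nonzero weights, possibly of length zero, to a neuron with $a_j\ne0$.

**Theorem 3.** *If two minimal admissible networks have the same output on an open set, then they have the same number of neurons, and their parameters agree after permuting the neurons and changing their signs.*

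Demonstration:

Apply Lemma 6 to the disjoint union of the two networks. Each neuron has at most one clone, which lies in the other network. Compare coefficients in $y=\tilde y$. The affine parts agree, and each neuron with nonzero output weight has a clone with the same output weight, up to the sign relating them.

If $u_j=\pm\tilde u_k$, compare coefficients in this identity. The input weights and biases correspond. Moreover, every neuron feeding $j$ or $k$ has a clone, with the corresponding weight. By induction along paths to the output, all neurons and weights are matched. QED.

Now take a feedforward tanh network of any depth and widths, with hidden neurons $1,\dots,m$. Its $N$ trainable parameters $\omega$ are the weights $V$ into the first layer, the weights between consecutive layers, the biases, and the coefficients of an output $y=a'z+y_0$ read from the last hidden layer. This model is singular wherever a neuron has no outgoing weight or two neurons of a layer coincide.

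Add one neuron, numbered $0$, with

$$u_0=b_0+\sum_{j=1}^m c_jz_j,$$

and add $\gamma_jz_0$ to each $u_j$. The numbers $b_0,c_j,\gamma_j$ are fixed. We require that $b_0\neq0$ and that the $2m$ numbers $c_j,\gamma_j$ be linearly independent over $\mathbb Q$. They may be arbitrarily small, so any bounded set of parameters can be kept admissible.

Let $\Theta$ be the set of admissible parameters with $V\ne0$ and $a\ne0$. All other admissible parameters give a constant output.

**Theorem 4.** *The network with the fixed feedback neuron has the following properties.*

*a) Each $\omega\in\Theta$ gives a nonconstant function that no other admissible parameter gives.*

*b) At each $\omega\in\Theta$ the Fisher information $\mathbb E[\nabla_\omega y\,\nabla_\omega y']$ is positive definite, for every input distribution with a density and finite variance.*

*c) Let $n>2N$, and add to the squared error any analytic semialgebraic penalty, possibly zero. For generic $(X,Y)$, the critical points in $\Theta$ are nondegenerate and have distinct losses.*

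Demonstration:

1) *Structure.* Fix $\omega\in\Theta$ and group the nonconstant neurons into classes of clones. By Lemma 6, each $u_j$ has a unique expansion in $1$, $x$ and one $z$ from each class.

Some neuron has nonzero input weights. It is nonconstant, and its class $J_*$ lies in the first layer, because clones have the same coefficient of $x$ up to sign. The coefficient of $J_*$ in $u_0$ is a nonempty signed sum of the $c_j$, so it is nonzero. Thus $u_0$ is nonconstant, and its class $J_0$ differs from $J_*$.

Any $k\in J_0\setminus\{0\}$ has a nonzero coefficient on $J_*$, so it lies in the second layer. Its only input from $J_0$ is then $\gamma_kz_0$. Comparing the coefficients of $z_0$ in $u_k=\pm u_0$ expresses $\gamma_k$ as a signed sum of the $c_j$, which is impossible. Hence $J_0=\{0\}$.

The coefficient of $z_0$ is therefore $\gamma_j$ in $u_j$, and zero in the nonconstant function $u_0$. So $u_0,\dots,u_m$ are linearly independent over $\mathbb Q$ modulo constants. Every neuron reaches every other through neuron $0$, so the network is minimal. By Lemma 6, the entries of $x$ and $z$ are algebraically independent. In particular $y$ is nonconstant.

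2) *Part a).* By Theorem 3, two parameters with the same output differ by a signed permutation. It sends neuron $0$ to neuron $0$. For $m\ge2$, this is the only neuron forming a cycle of length two with every other. For $m=1$, it is the only one without input weights. Its sign is preserved because $b_0\ne0$. Since the $|\gamma_j|$ are distinct and nonzero, every other neuron and sign is preserved as well.

3) *Part b).* Suppose that a direction $\dot\omega$ lies in the kernel. By analyticity, the derivative of $y$ in that direction vanishes for all $x$. With $h=\dot V'x+\dot b+\dot W'z$ and $\Delta=\operatorname{diag}(1-z_j^2)$, this says

$$\dot a'z+\dot y_0+a'\Delta(I-W'\Delta)^{-1}h=0.\tag{10}$$

By step 1, this rational identity holds for independent $x\in\mathbb R^d$ and $z\in[-1,1]^{m+1}$. At the vertices of the cube $\Delta=0$, so $\dot a=0$ and $\dot y_0=0$.

Suppose some affine function $h_j$ is nonzero. Choose such a $j$ with the shortest path to a neuron of nonzero output weight, and let this path have $q$ neurons. Choose $x$ and a vertex $\zeta$ with $h_j(x,\zeta)\ne0$. Set $z_k=\zeta_k\sqrt{1-\delta}$ on the path, and $z_k=\zeta_k$ elsewhere.

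Expand (10) as a sum over walks. Only walks among the neurons of the path contribute, and they must start at $j$. The shortest one is the path itself. So the left side of (10) is a nonzero multiple of $\delta^q$ plus $O(\delta^{q+1})$, a contradiction. Hence $h=0$ and $\dot\omega=0$.

4) *Part c).* We use the dimension count of Sontag (2002). For distinct $\omega,\tilde\omega\in\Theta$, the inputs with equal outputs form a set of dimension at most $d-1$. The designs that fail to separate some pair therefore have dimension at most $2N+n(d-1)<nd$. The same count applies to pairs $(\omega,\dot\omega)$ with $\dot\omega\neq0$. So, for generic $X$, the prediction map $\Theta\to\mathbb R^n$ is an injective immersion.

If distinct critical points had equal losses on an open set of $Y$, Lemma 1 would give two analytic families of them. Differentiating in $Y$ would give equal residuals, contradicting injectivity. Finally, $(Y,\omega)\mapsto\nabla_\omega L$ is a submersion, because its derivative in $Y$ is minus the transposed Jacobian of the predictions. Sard's theorem and Lemma 1 give nondegeneracy for generic $Y$. QED.

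Part c) gives a precise form to the suggestion of Valdes (2024) about fixed loops. Every local minimum in $\Theta$ has a neighbourhood in which gradient descent with a small step converges geometrically. Parts a) and b) supply the identifiability and rank conditions behind classical p-values, including at the null hypothesis that a neuron's trainable outgoing weights vanish. The theorem gives no uniform bound on the condition number, and it does not exclude non-global local minima.

## 4. A simple application: one neuron with two minima

Take $m=d=1$, $b=2$, $\beta=1$, $X=(1,-1,0)'$ and $Y=T(1,1,-3)'$ with $T>0$. The only symmetry is the identity. Indexing by observation, (1) and (2) give

$$L-\tfrac12\|Y\|^2=T\big(2+W(3z_3-z_1-z_2)\big)+\tfrac12\|U\|^2+\Pi.$$

If $V=0$, the three $z_i$ coincide, and the right side is at least $T(2-1/\theta_W)$.

At $V=5$ and $W=-1/\theta_W$ we have $u_2\le-2$ and $u_3\ge1$. Hence $3z_3-z_1-z_2\ge3\tanh1-1+\tanh2>2$, and the right side is at most $T(2-2/\theta_W)+O(1)$.

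For large $T$, every optimum therefore has $V\ne0$. The loss is even in $V$, so there are at least two optima. Thus the exceptional set in Theorem 2 cannot be removed, whatever $\theta_V$ and $\theta_W$ are.

For all nearby data, each half-space $\pm V>0$ still contains a local minimum, since it contains a point with lower loss than every point with $V=0$. No global contraction can then describe the first order conditions. Theorem 2 nevertheless gives exactly one global optimum for generic nearby data.

## 5. Conclusions

Generic uniqueness of the optimum does not require strong regularization, even when the weights form loops and outnumber the data. Loops can be recovered from equilibrium outputs. One fixed feedback neuron makes a feedforward network a regular statistical model away from the constant functions.

Three limits remain. When $d<\min(n,m)$, we prove that the complete network generically has finitely many optima, but not that they are related by symmetries. The proofs use the algebraic relation between $\tanh$ and the exponential, so they do not cover the softplus activation used in the numerical example of Valdes (2024). Finally, we do not provide an efficient algorithm for finding the global optimum.

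## Appendix A. Lemmas

### Lemma 1

Call a set *definable* if it is described by a first order formula in real constants, $+$, $\times$, $<$ and $\exp$. The sets of data and parameters considered above are definable. We quote the following facts (Wilkie, 1996; van den Dries & Miller, 1994; van den Dries, 1998).

*a) A definable set is a finite union of cells, each an analytic graph over an open set of some of the coordinates. It is finite if its dimension is zero. If it has no interior, its closure has measure zero.*

*b) If all fibres of a definable surjection $S\to S'$ have dimension at most (respectively, at least) $k$, then $\dim S$ is at most (respectively, at least) $\dim S'+k$.*

*c) If the projection of a definable set has interior, the projection has an analytic section over some open ball.*

### Lemma 2

*a) Let $\xi_1,\dots,\xi_\ell$ be analytic on a ball $M$ and linearly independent over $\mathbb Q$ modulo constants, and let $t_a=e^{2\xi_a}$. If the coordinates of $M$ are algebraic over a field of functions $\mathbb F\supseteq\mathbb R(\xi,t)$, then $\operatorname{td}\mathbb F\ge\dim M+\ell$.*

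*b) Let $\mathbb F_0\subseteq\mathbb F$ have characteristic zero. Let $p_1,\dots,p_s\in\mathbb F_0$ be linearly independent over $\mathbb Q$, let $t_a\in\mathbb F\setminus\{0\}$, and let $g\in\mathbb F$. If $\sum_a p_a\,\partial t_a/t_a=\partial g$ for every derivation of $\mathbb F$ vanishing on $\mathbb F_0$, then each $t_a$ is algebraic over $\mathbb F_0$.*

Demonstration:

Part b) is Proposition 4 of Rosenlicht (1976).

Theorem 3 of Ax (1971) states that $\operatorname{td}\mathbb R(\xi,t)\ge\ell+k$, where $k$ is the generic rank of the Jacobian of $\xi$. Choose $\dim M-k$ coordinates whose differentials are independent modulo the $d\xi_a$. The differential of a function algebraic over a field lies in the span of the differentials of its generators, and $dt_a=2t_a\,d\xi_a$. The chosen coordinates are therefore algebraically independent over $\mathbb R(\xi,t)$, which gives a). QED.

### Lemma 3

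*Let $U$ and $\nu$ be matrices of the same size, analytic on a ball, and let $Z=\tanh U$. We can write $U=U_0+\sum_{a=1}^\ell\xi_aE_a$, where $U_0$ is constant, the $E_a$ are linearly independent integer matrices, and the $\xi_a$ are linearly independent over $\mathbb Q$ modulo constants. With $t_a=e^{2\xi_a}$, we have $\mathbb R(U)=\mathbb R(\xi)$ and $\mathbb R(Z)=\mathbb R(t)$, and every derivation satisfies*

$$\partial Z=D\circ\sum_aE_a\frac{\partial t_a}{2t_a}.$$

*The choice can be made so that, for some $s$, the functions $p_a=\langle\nu,E_a\rangle$ are linearly independent over $\mathbb Q$ for $a\le s$ and zero for $a>s$.*

Demonstration:

Modulo constants, the entries of $U$ generate a free abelian group. Let the $\xi_a$ be integer combinations of the entries that represent a basis. Each family is then an integer combination of the other, up to constants, and

$$\frac{1+z_{ij}}{1-z_{ij}}=e^{2u_{ij}}=e^{2(U_0)_{ij}}\prod_at_a^{(E_a)_{ij}}.\tag{A1}$$

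This gives the equalities of fields. Taking the logarithmic derivative of the outer terms gives the formula for $\partial Z$.

The integer relations among the $p_a$ form a direct summand of $\mathbb Z^\ell$, because the quotient is torsion-free. An invertible integer change of basis puts this summand in the last coordinates. QED.

### Lemma 4

*Let $M$ be a ball of dimension $n(n+1)/2+n$, and let $\beta$ have no zero entries. Suppose that analytic functions $U,\mu,r,K$ satisfy (8), that $K$ is symmetric positive definite, and that the coordinates of $M$ are algebraic over $\mathbb F=\mathbb R(K,r,U,Z)$. Then the $K_{il}$ with $i\le l$, the $r_i$, and the $\xi_a$ of Lemma 3 are algebraically independent. Moreover, $Z$ is algebraic over $\mathbb R(\mu,r)$.*

Demonstration:

1) Use Lemma 3 with $\nu=\mu-r\beta'$, and note that $\mu=K^{-1}(U-B)$. For a derivation vanishing on $\mathbb R(\mu,r)$, equation (8) gives

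$$\partial\big(\tfrac12\operatorname{Tr}Z'GZ\big)=\langle GZ,\partial Z\rangle=\sum_{a\le s}p_a\frac{\partial t_a}{2t_a}.$$

By Lemma 2(b), $t_1,\dots,t_s$ are algebraic over $\mathbb R(\mu,r)$.

2) The equations $p_a=0$ for $a>s$ form a linear system for $\xi_{s+1},\dots,\xi_\ell$. Its matrix $(\langle K^{-1}E_c,E_a\rangle)_{a,c>s}$ is positive definite. Hence $\mathbb F$ is algebraic over the field generated by

$$K,\quad r,\quad\xi_1,\dots,\xi_s,\quad t_{s+1},\dots,t_\ell.\tag{A2}$$

This list has $\dim M+\ell$ elements, so they are algebraically independent by Lemma 2(a). It remains to prove that $s=\ell$.

3) Suppose $s<\ell$. Then $t_\ell$ is transcendental over $\mathbb R(K,r,\xi,t_1,\dots,t_{\ell-1})$, a field containing $G$ and $\nu$. Choose a nonzero column $j$ of $E_\ell$, and let $\sigma\in\{0,\pm1\}^n$ be its sign vector.

View $z_{ij}$ as a rational function of $t_\ell$ through (A1). It is constant if $\sigma_i=0$. Otherwise it equals $\sigma_i$ at infinity and $-\sigma_i$ at zero.

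For $\sigma_i\ne0$, evaluating $\nu_{ij}=(1-z_{ij}^2)(Gz_j)_i$ at infinity gives $\nu_{ij}=0$. Therefore $(Gz_j)_i=0$ identically. Subtracting its values at infinity and zero gives $(G\sigma)_i=0$.

Thus $\|\mu'\sigma\|^2=\sigma'G\sigma=0$, and $0=\sigma'\nu_j=-\beta_j\sigma'r$. This contradicts the independence of (A2). QED.

### Lemma 5

*Suppose that $(U,\mu,r,K)$ and $(\tilde U,\tilde\mu,r,\tilde K)$ satisfy the hypotheses of Lemma 4 on the same ball, with the same $b$, $\beta$ and $G$. Suppose also that*

$$U\beta=\tilde U\beta,\qquad K-ZZ'=\tilde K-\tilde Z\tilde Z'.\tag{A3}$$

*Then $\tilde U=UP$ and $\tilde\mu=\mu P$ for a symmetry $P$.*

Demonstration:

1) *Joint independence.* Put $A=\tilde U-B=\tilde K\tilde\mu$. The matrix $S=\tilde\mu'A$ is positive semidefinite, has the same kernel as $\tilde\mu$, and satisfies $S^2=A'GA$ and $\tilde\mu S=GA$. So $\tilde\mu=GAS^+$, where $S^+$ is the pseudoinverse of $(A'GA)^{1/2}$.

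Thus $\tilde\mu$ is a semialgebraic function of $(G,A)$. On each of finitely many pieces of its domain, each entry of such a function satisfies a polynomial equation with nonvanishing leading coefficient. One of these equations holds on a subset of $M$ of positive measure, and hence on all of $M$. Therefore $\tilde\mu$ is algebraic over $\mathbb R(G,A)\subseteq\mathbb R(K,U,\tilde U)$.

From now on, let $\xi,t,E_a,\ell$ refer to Lemma 3 applied to the $n\times2m$ matrix $(U,\tilde U)$, and let $E$ be the real span of the $E_a$. By Lemma 4 for each network, $\mathbb F=\mathbb R(K,r,\xi,t)$ is algebraic over $\mathbb R(K,r,\xi)$. By Lemma 2(a), $K,r,\xi$ are algebraically independent. This has two consequences:

- (i) If a real linear combination of the entries of $(U,\tilde U)$ is constant, the same linear form vanishes on $E$.
- (ii) The $r_i$ are algebraically independent over $\mathbb F_0=\mathbb R(K,\xi,\tilde\mu)$.

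Number the $2m$ neurons jointly and put $\lambda_j=\mu_j/\beta_j\in\mathbb F_0^n$. Every neuron satisfies

$$\beta_j(\lambda_{ij}-r_i)=(1-z_{ij}^2)(Gz_j)_i.\tag{A4}$$

By (ii), the entries of each $z_j$ are algebraically independent over $\mathbb F_0$. Also $G_{ii}\ne0$, since otherwise row $i$ of $G$ would vanish and $r_i$ would lie in $\mathbb F_0$.

2) *If $\lambda_k=\lambda_j$ and $u_k/\beta_k-u_j/\beta_j$ is constant, then $\tau=\beta_k/\beta_j$ is $\pm1$ and $u_k=\tau u_j$.*

Write $u_k=\tau u_j+c$. Since $u_j$ is nonconstant and the $E_a$ are integral, (i) shows that $\tau$ is rational. Let $q$ be its denominator, and let $\Xi(u)=(1-\tanh^2u)\circ G\tanh u$.

Equation (A4) gives $\Xi(\tau u_j+c)=\tau\,\Xi(u_j)$. This is a rational identity in the $e^{2u_{ij}/q}$, which are algebraically independent over $\mathbb F_0$. Fix $G$ at a point of $M$ where all $G_{ii}\ne0$. The identity then holds for every $u\in\mathbb R^n$ in place of $u_j$.

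Continue its $i$th component to complex $u_i$. The right side has poles exactly on $\mathcal P=\pi\sqrt{-1}\,(\mathbb Z+\frac12)$, and the left side exactly on $(\mathcal P-c_i)/\tau$. Hence $c_i=0$ and $|\tau|=1$.

3) *Classes.* Suppose that neurons $j,k$ of the first network have $\lambda_{ij}=\lambda_{ik}$ for a single $i$. Then $(K^{-1}h)_i=0$, where

$$h=(u_k-b_k1)/\beta_k-(u_j-b_j1)/\beta_j.$$

By Lemma 4, the entries of a row of $K^{-1}$ are algebraically independent over $\mathbb R(U)$. So $h=0$, hence $\lambda_j=\lambda_k$, and step 2 applies. The same holds in the second network.

Each network therefore splits into classes $J$. Within a class, $\lambda_J=\lambda_j$, $\bar u_J=u_j/\beta_j$ and $|\beta_j|$ are common to all members. For each $i$, different classes of a network have different $\lambda_{iJ}$. Put $\alpha_J=\sum_{j\in J}\beta_j^2$. Summing over the classes of either network,

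$$U\beta=\sum_J\alpha_J\bar u_J,\qquad G=\sum_J\alpha_J\lambda_J\lambda_J'.\tag{A5}$$

4) *Saturating one entry.* Fix an observation $i$ and a neuron $j$ of either network. On the rational function field $\mathbb F_0(z_j)$, let $v$ be the order of vanishing along $z_{ij}=1$. Extend $v$ to a real-valued valuation of the finite extension $\mathbb F$. It is zero on $\mathbb F_0\setminus\{0\}$. Call an element *regular* if its valuation is nonnegative. By (A4), $r$ is a polynomial in $z_j$ over $\mathbb F_0$, so it is regular.

We claim that $Gz_k$ is regular for every neuron $k$. Let $I=\{l:v(z_{lk})<0\}$. For $l\in I$, (A4) shows that $(Gz_k)_l$ is regular. Hence $G_{II}(z_k)_I$ is regular. Since $G$ is a Gram matrix of real functions, $G_{II}$ and the column block $G_{\cdot I}$ have the same kernel over $\mathbb F_0$. So $G_{\cdot I}=HG_{II}$ for a matrix $H$ over $\mathbb F_0$. Thus $G_{\cdot I}(z_k)_I$ is regular, which proves the claim.

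Define $\Gamma_{lk}=v(e^{2u_{lk}})$. By (A1), $\Gamma=\sum_av(t_a)E_a\in E$ and $\Gamma_{ij}=-1$.

If $\Gamma_{lk}\ne0$, then $v(1-z_{lk}^2)>0$. The claim and (A4) give $v(\lambda_{lk}-r_l)>0$. In other words, the polynomial

$$\lambda_{lk}-\lambda_{lj}+\beta_j^{-1}(1-z_{lj}^2)(Gz_j)_l$$

vanishes on $z_{ij}=1$. For $l\ne i$ this is impossible, since the coefficient of $z_{lj}^3$ is $-G_{ll}/\beta_j$. Therefore

$$\Gamma_{lk}\ne0\quad\Longrightarrow\quad l=i\ \text{ and }\ \lambda_{ik}=\lambda_{ij}.\tag{A6}$$

5) *Matching the classes.* By (i), we may describe elements of $E$ by the class coordinates $\bar\Gamma_{lJ}=\Gamma_{lk}/\beta_k$, $k\in J$. By (A6) and step 3, the vector of step 4 has at most one nonzero coordinate in each network, and these lie in row $i$. By (i), (A3) and (A5), it has exactly one in each, say $J$ and $\tilde J$, with

$$\lambda_{iJ}=\lambda_{i\tilde J},\qquad \alpha_J\bar\Gamma_{iJ}=\alpha_{\tilde J}\bar\Gamma_{i\tilde J}\ne0.\tag{A7}$$

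As $j$ was arbitrary, for each $i$ this defines a bijection $\pi_i$ between the classes of the two networks.

These vectors also show that $E$ projects onto the whole space of class coordinates of the first network. So its $\bar u_{iJ}$ are algebraically independent over $\mathbb R(K)$. So are its $\lambda_{iJ}$, since $\mu=K^{-1}(U-B)$.

The two expressions for $G_{il}$ in (A5) are thus equal as polynomials in the $\lambda$'s of the first network. Comparing monomials shows that all $\pi_i$ equal one bijection $\pi$, and that $\alpha_{\pi J}=\alpha_J$.

6) *Conclusion.* Now $\lambda_{\pi J}=\lambda_J$, so $\tilde\mu$ has entries in $\mathbb R(\mu)$. By Lemma 4, both $Z$ and $\tilde Z$ are algebraic over $\mathbb R(\mu,r)$. By (A3), $\tilde K$ and $\tilde U=B+\tilde K\tilde\mu$ are algebraic over $\mathbb R(K,r,U)$.

Step 1 then bounds $\ell=\dim E$ by the number of pairs $(i,J)$ in the first network. Step 5 provides that many independent vectors $\Gamma$, so they span $E$. By (A7), each has equal coordinates at $J$ and $\pi J$. Hence $\bar u_J-\bar u_{\pi J}$ is constant.

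By step 2 this constant is zero, and the two classes have the same $|\beta_j|$. Since $\alpha_J=\alpha_{\pi J}$, they have the same size. Matching their members gives a signed permutation $P$ with $\tilde U=UP$, $\tilde\mu=\mu P$ and $P'\beta=\beta$. Then $\tilde K=K$ by (A3), and

$$B=\tilde U-K\tilde\mu=(U-K\mu)P=BP.$$

So $P'b=b$. QED.

### Lemma 6

*For a network (9) on a ball of inputs, the functions $1,x_1,\dots,x_d$, together with one $z_j$ from each class of nonconstant clones, are linearly independent. If the $u_j$ are linearly independent over $\mathbb Q$ modulo constants, then the entries of $x$ and $z$ are algebraically independent.*

Demonstration:

Apply Lemma 3 to $u$. By (9), $\xi$ has entries in $\mathbb R(x,t)$. Lemma 2(a) gives $\operatorname{td}\mathbb R(x,t)\ge d+\ell$, so $x,t$ are algebraically independent. This proves the second assertion.

It also shows that a linear relation among $1$, $x$ and the chosen $z_j$ has no term in $x$, and remains valid when $\xi$ ranges over all of $\mathbb R^\ell$. Restrict $\xi$ to a generic line with parameter $\tau$. After sign changes, we obtain a relation among $1$ and functions $\tanh(\alpha_j\tau+\delta_j)$, with $\alpha_j>0$ and distinct pairs $(\alpha_j,\delta_j)$.

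These functions are independent (Sussmann, 1992). Indeed, among the terms with nonzero coefficient, one with the largest $\alpha_j$ has a pole at $(\pi\sqrt{-1}/2-\delta_j)/\alpha_j$ that no other term has. QED.
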